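\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bfA}{\mathbf A}\newcommand{\bfG}{\mathbf G}\newcommand{\bfI}{\mathbf I}
\newcommand{\bfQ}{\mathbf Q}\newcommand{\bfR}{\mathbf R}\newcommand{\bfX}{\mathbf X}
\newcommand{\bfL}{\mathbf\Lambda}
\newcommand{\bfa}{\mathbf a}\newcommand{\bfb}{\mathbf b}\newcommand{\bfe}{\mathbf e}
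\newcommand{\bfh}{\mathbf h}\newcommand{\bfm}{\mathbf m}\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}\newcommand{\bfw}{\mathbf w}\newcommand{\bfx}{\mathbf x}

\title{John Ellipsoids of Well-Conditioned and Smoothed Polytopes\\ in Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute a $(1+\eps)$-approximate John ellipsoid of the polytope $\{\bfx\in\R^d:\|\bfA\bfx\|_\infty\le1\}$ with $n$ constraints in time $O(\nnz(\bfA)\log^2n)+n\poly(\kappa\eps^{-1}\log n)+\poly(d\eps^{-1}\log n)$. Here $\kappa$ is a weak condition number, which ignores the scaling of the columns, any $\poly(d)$ constraints, and any $\Theta(\eps^3/\log n)$ fraction of the directions. For every matrix, independent relative perturbations of size $\rho$ of the nonzero entries give a running time of this form, with $1/\rho$ entering only the last two terms, and only polynomially. Woodruff and Yasuda asked whether John ellipsoids can be computed in input sparsity time, with no factor of $\eps^{-1}$ on the input size. Our results answer this for well-conditioned and for smoothed inputs; the worst case remains open.

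Our main tool needs no assumption on $\bfA$. After linear time preprocessing, it estimates all the quadratic forms $\bfa_i^\top\bfX\bfa_i$ of a query matrix $\bfX$ up to $\eta\|\bfX\|\|\bfa_i\|_2^2$ in time $\tilde O(\eta^{-2}(\nnz(\bfA)^{0.95}n^{0.05}+d^3))$.
\end{abstract}

\section{Introduction}

Let $\bfA$ be an $n\times d$ matrix of rank $d$ with rows $\bfa_1,\dots,\bfa_n$, and let $P=\{\bfx:\|\bfA\bfx\|_\infty\le1\}$. The \emph{John ellipsoid} of $P$ is the ellipsoid of largest volume inside $P$. John \cite{Joh48} proved that its dilation by $\sqrt d$ contains $P$. The associated algorithmic task is to find an ellipsoid $Q$ with
\begin{equation}\label{eq:guarantee}
\frac1{\sqrt{1+\eps}}\cdot Q\subseteq P\subseteq\sqrt d\cdot Q.
\end{equation}
This task is dual to D-optimal experiment design, and it is a basic step in convex optimization, sampling, bandit algorithms and coreset constructions. The book of Todd \cite{Tod16} describes its history and many of its uses.

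\subsection{Iterated leverage scores and the cost of accuracy}

For weights $\bfw\in\R^n_{\ge0}$ and a positive definite matrix $\bfQ$, write
\[
\bfQ(\bfw)=\sum_{i=1}^nw_i\bfa_i\bfa_i^\top,\qquad \sigma_i(\bfQ)=\bfa_i^\top\bfQ^{-1}\bfa_i.
\]
We call $\sigma_i(\bfQ)$ the \emph{score} of row $i$. The numbers $w_i\sigma_i(\bfQ(\bfw))$ are the leverage scores of the reweighted matrix. The John ellipsoid is $\{\bfx:\bfx^\top\bfQ_*\bfx\le1\}$, where $\bfQ_*=\bfQ(\bfw^*)$ for weights with $\|\bfw^*\|_1=d$ and $\sigma_i(\bfQ_*)\le1$ for all $i$.

\begin{Definition}[Approximate John weights]
Weights $\bfw\ge0$ are \emph{$(1+\eps)$-approximate John weights} if $\|\bfw\|_1=d$ and $\sigma_i(\bfQ(\bfw))\le1+\eps$ for all $i\in[n]$.
\end{Definition}

For such weights, $Q=\{\bfx:\bfx^\top\bfQ(\bfw)\bfx\le1\}$ satisfies \eqref{eq:guarantee}. Cohen, Cousins, Lee and Yang \cite{CCLY19} find them by multiplying each weight by its current score, repeating $O(\eps^{-1}\log(n/d))$ times, and averaging. The accuracy enters the running time twice: it sets the number of passes over $\bfA$, and it sets the dimension of the random sketch that estimates the scores in each pass. Cao et al.\ \cite{CLS25} give implementations for sparse and for low treewidth matrices, and Li et al.\ \cite{LYJ26} study the number of leverage score computations needed at high accuracy.

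Woodruff and Yasuda \cite{WY24} remove the cost of the sketch for dense matrices with $n\gg d$, by batching updates and using fast rectangular matrix multiplication. Their leading term is $O(\eps^{-1}nd\log(n/d))$. They ask for an \emph{input sparsity time} algorithm, meaning one that runs in time
\[
\tilde O(\nnz(\bfA))+\tilde O(n)\poly(\eps^{-1})
\]
when $n\gg d$, in analogy with least squares regression \cite{CW13}. Such an algorithm can afford neither $\eps^{-1}$ passes over the entries nor the direct computation of a single sketch with $\eps^{-1}$ columns. Recent progress on rectangular multiplication \cite{Ope26,Uzn26} concerns dense matrices. The sparse thin product algorithm of \cite{AV26} beats the dense running time, but is not linear in the number of entries involved.

\subsection{Our results}

We reach input sparsity time, up to a polynomial dependence on a condition number in the lower order term. The condition number compares the John ellipsoid with an axis-parallel one. Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$.

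\begin{Definition}[Conditioning]\label{def:cond}
Let $\kappa\ge1$, $\gamma\in(0,1)$ and $e\ge0$. The matrix $\bfA$ is \emph{$(\kappa,\gamma,e)$-conditioned} if there is $\mu\in\R^d_{\ge0}$ such that
\begin{enumerate}
\item $\sum_ja_{ij}^2/\mu_j\le1$ for all but at most $e$ rows $i$, and
\item $\sum_j\mu_jx_j^2\le\kappa^2\,\bfx^\top\bfQ_*\bfx$ for all $\bfx$ in some subspace of codimension at most $\gamma d$.
\end{enumerate}
\end{Definition}

In words, some axis-parallel ellipsoid satisfies all but $e$ of the constraints, and its dilation by $\kappa$ contains a large section of the John ellipsoid. The remaining $\gamma d$ axes may be arbitrarily long. The definition is invariant under rescaling the columns of $\bfA$.

\begin{Theorem}\label{thm:main}
There is an absolute constant $c>0$ and an algorithm that, given $\bfA\in\R^{n\times d}$ of rank $d$ and $\eps\in(0,1)$, behaves as follows with probability at least $1-1/n$. It outputs $(1+\eps)$-approximate John weights and an ellipsoid satisfying \eqref{eq:guarantee}. If $\bfA$ is $(\kappa,\,c\eps^3/\log n,\,e)$-conditioned, then it runs in time
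\[
O(\nnz(\bfA)\log^2n)+n\poly(\kappa\eps^{-1}\log n)+(e+1)\poly(d\eps^{-1}\log n).
\]
The algorithm is not given $\kappa$, $e$ or $\mu$.
\end{Theorem}

\begin{table}[ht]
\centering
\caption{Leading terms for $n\gg d$. Terms $n\poly(\eps^{-1}\log n)$ and terms that do not grow linearly with $n$ are omitted. In the last two rows, the omitted terms depend polynomially on $\kappa$ and on $1/\rho$, respectively.}
\begin{tabular}{lll}
\toprule
& Leading term & Inputs\\
\midrule
\cite{CCLY19} with sketching & $\tilde O(\eps^{-2}\nnz(\bfA))$ & all\\
\cite{CLS25}, as stated there & $\tilde O(\eps^{-1}\nnz(\bfA))$ & all\\
\cite{WY24} & $O(\eps^{-1}nd\log(n/d))$ & all\\
Theorem \ref{thm:main} & $O(\nnz(\bfA)\log^2n)$ & conditioned, $e\le\poly(d)$\\
Theorem \ref{thm:smoothed} & $O(\nnz(\bfA)\log^2n)$ & all, after a $\rho$-perturbation\\
\bottomrule
\end{tabular}
\end{table}

Here are two simple deterministic cases.

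\begin{Corollary}\label{cor:examples}
Suppose that, after some rescaling of the columns, either
\begin{itemize}
\item[(a)] $P$ contains the Euclidean unit ball and lies in the cube $[-\chi,\chi]^d$, or
\item[(b)] the rows of $\bfA$ have unit norm and $\bfA$ has condition number at most $\chi$.
\end{itemize}
Then the running time in Theorem \ref{thm:main} is $O(\nnz(\bfA)\log^2n)+n\poly(\chi\eps^{-1}\log n)+\poly(d\eps^{-1}\log n)$.
\end{Corollary}

\subsubsection{Smoothed inputs}

Every matrix becomes well conditioned in our sense once its nonzero entries carry some independent noise. The model below follows the zero-preserving relative perturbations proposed by Spielman and Teng \cite{ST04}. The sparsity pattern and the magnitudes of the entries are chosen by an adversary.

\begin{Theorem}\label{thm:smoothed}
Let $\bar\bfA\in\R^{n\times d}$ be arbitrary and let $\rho\in(0,1]$. Let $a_{ij}=\bar a_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent, $|\xi_{ij}|\le2$ and $\Var(\xi_{ij})\ge\rho^2$. With probability at least $1-2/n$, either $\bfA$ has rank less than $d$, or the algorithm of Theorem \ref{thm:main} succeeds on $\bfA$ in time
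\[
O(\nnz(\bfA)\log^2n)+n\poly(\rho^{-1}\eps^{-1}\log n)+\poly(d\rho^{-1}\eps^{-1}\log n).
\]
\end{Theorem}

This covers entries with uniformly random relative errors, entries with random signs, and entries that are each deleted with probability $1/2$.

\subsubsection{Quadratic forms in sublinear time}

Our algorithm still runs for $O(\eps^{-1}\log n)$ iterations. The saving is that an iteration does not read most of the matrix.

\begin{Theorem}\label{thm:forms}
Let $\bfA\in\R^{n\times d}$ have $s_i\ge1$ nonzero entries in row $i$. After $O(\nnz(\bfA)+d)$ time of deterministic preprocessing, we can answer the following query. Given a symmetric $\bfX\in\R^{d\times d}$ with $\|\bfX\|\le1$ and $\eta,\delta\in(0,1/2)$, return $z_1,\dots,z_n$ such that, with probability at least $1-\delta$,
\[
|z_i-\bfa_i^\top\bfX\bfa_i|\le\eta\|\bfa_i\|_2^2\qquad\text{for all }i\in[n].
\]
The query takes time $O(\eta^{-2}\log(n/\delta)\log d)\cdot\big(\sum_is_i^{0.95}+d^3\big)$. Queries may be chosen adaptively.
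\end{Theorem}

By concavity, $\sum_is_i^{0.95}\le\nnz(\bfA)^{0.95}n^{0.05}$. An exponent below $1$ is what input sparsity time calls for, because
\begin{equation}\label{eq:young}
F\cdot s^{0.95}\le s+F^{20}\qquad\text{for all }F,s\ge1.
\end{equation}
Thus any factor $F=\poly(\eps^{-1})$, whether it comes from the precision or from the number of iterations, moves from $\nnz(\bfA)$ to $n$.

To see the idea, take a unit row $\bfa$ with support $S$ of size $s$. Length-squared sampling of pairs of coordinates, as used in sublinear optimization and quantum-inspired algorithms \cite{CHW12,GH16,Tan19}, has second moment $\|\bfX_{S,S}\|_F^2$. This can be as large as $s$, so it gives no saving. It is also known, from classical simulations of quantum protocols and query algorithms, that roughly $\sqrt s$ numbers carry enough information \cite{Raz99,AA18,BGGS21}. For example, one can sample $\sqrt s$ coordinates of a flat vector and use all pairs among them. But evaluating those pairs takes time $s$ again. Fast matrix multiplication would help if many rows used the same coordinates, and sparse rows generally do not.

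We show that the two difficulties do not occur together. Each row of $\bfX$ has norm at most $1$. So if $\|\bfX_{S,S}\|_F^2$ is close to $s$, then a typical row of $\bfX$ indexed by $S$ has much of its mass inside $S$. If this mass sits on few entries, then we can sample those entries directly. Otherwise, the large entries of that one row of $\bfX$ cover a sizable part of $S$. There are only $d$ such sets of large entries, so many rows of $\bfA$ share them, and we can batch those rows into dense matrix products.

One direct consequence is a sparse counterpart of the leverage score algorithm of \cite{WY24}.

\begin{Corollary}\label{cor:leverage}
Suppose that $\bfA$ has condition number $\chi$ after its columns are scaled to unit norm. Then all of its leverage scores can be computed up to factors $1\pm\eps$, with probability at least $1-1/n$, in time $O(\nnz(\bfA)\log n)+n\poly(\chi\eps^{-1}\log n)+\poly(d\chi\eps^{-1}\log n)$.
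\end{Corollary}

\subsubsection{Handling the long axes}

The error in Theorem \ref{thm:forms} scales with the operator norm of the query. A single long axis therefore prevents us from querying $\bfQ^{-1}$ directly, and Definition \ref{def:cond} allows $\gamma d$ of them. This is far too many to treat with one pass each.

We instead use the fact that approximate John weights can waste $\eps d$ of their total weight. We choose a diagonal matrix $\bfL$ that is negligible outside of $O(\gamma d)$ directions. We then spend the spare weight, over $O(\log n)$ rounds, so that at some round each row has nearly the same score under $\bfQ$ and under $\bfQ+\bfL$. That round provides a linear map $\bfR$ with two properties: the row is close to its image under $\bfR$, and the score of the image is a quadratic form of bounded norm. Both properties persist under all later additions of weight. Scores of the form $\sigma_i(\bfQ+\bfL)$ are ridge leverage scores \cite{AM15}, and our rounds are similar in spirit to the repeated halving of \cite{CLM15}.

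\subsection{Notation}

We write $\|\bfX\|$ for the operator norm, and $\tilde\bfQ=(1\pm\eps)\bfQ$ for $(1-\eps)\bfQ\preceq\tilde\bfQ\preceq(1+\eps)\bfQ$. We assume $d\ge2$ and discard zero rows. As in \cite{WY24}, arithmetic operations and random draws have unit cost. Every $\poly(\cdot)$ has absolute constant degree. These degrees are large, and we have not tried to reduce them.

``With high probability'' means with probability at least $1-(\eps/n)^C$ for a large constant $C$. We write the resulting factors $\log(n/\eps)$ as $\log n$. This does not affect our theorems, since $\eps<1/n$ implies $\nnz(\bfA)\le d/\eps$, and then the additive polynomial term dominates.

\section{Fast quadratic forms}\label{sec:forms}

In this section we prove Theorem \ref{thm:forms}. In the preprocessing we normalize each row, bucket sort the entries by column, and store the prefix sums of the squared entries of each row. We can then read any coordinate of a row $\bfa$, or draw an index from the distribution $\pi_p=a_p^2$, in $O(\log d)$ time. We call $O(\log d)$ time a \emph{step}.

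Rows are grouped by sparsity. Fix a power of two $s$, and consider the rows with $s/2<s_i\le s$. We will construct an unbiased estimator of $\bfa^\top\bfX\bfa$ with variance $O(1)$ that takes $O(s^{0.95})$ steps per row, when it is run on all of these rows together.

\subsection{Neighborhoods and seeds}

Let $L=\lceil s^{1/20}\rceil$ and $B=\lceil L^3\sqrt s\rceil$. For $j\in[d]$ define
\[
N(j)=\Big\{p:X_{jp}^2>\frac1{Ls}\Big\},\qquad
N^+(j)=\Big\{q:\sum_{p\in N(j)}X_{pq}^2>\frac1{L^3}\Big\}.
\]
Every row of $\bfX$ has norm at most $1$, so
\begin{equation}\label{eq:sizes}
|N(j)|\le Ls,\qquad|N^+(j)|\le L^3|N(j)|\le L^4s.
\end{equation}
By symmetry, $p\in N(j)$ if and only if $j\in N(p)$. One $d\times d$ matrix product gives membership tables for all of these sets. We also store the prefix sums of the squared entries in each row of $\bfX$.

Fix a unit row $\bfa$ with support $S$, so $|S|\le s$. Write $\bfa=\bfh+\bfb$, where $\bfh$ holds the entries with $a_p^2>L/s$. Then $\bfh$ has at most $s/L$ nonzero entries, and $b_p^2\le L/s$ for all $p$.

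Draw $L$ independent \emph{seeds} $j_1,\dots,j_L$ from $\pi$. Define the following restrictions of $\bfb$:
\begin{itemize}
\item $\bfu_k$ is its restriction to $N(j_k)\setminus\bigcup_{k'<k}N(j_{k'})$;
\item $\bfv=\bfb-\sum_k\bfu_k$ is the part that no seed covers;
\item $\bfb_k$ is its restriction to $N^+(j_k)$.
\end{itemize}
These vectors are never written down. For any given coordinate, we can find the first seed that covers it in $O(L)$ steps. We have
\begin{equation}\label{eq:split}
\bfa^\top\bfX\bfa=
\underbrace{\bfh^\top\bfX(\bfa+\bfb)}_{T_1}
+\underbrace{\sum_k\bfu_k^\top\bfX(\bfb-\bfb_k)}_{T_2}
+\underbrace{\bfv^\top\bfX\bfb}_{T_3}
+\underbrace{\sum_k\bfu_k^\top\bfX\bfb_k}_{T_4}.
\end{equation}
Call $Z$ a \emph{good estimator} of a term $T$ if $\E[Z\mid\text{seeds}]=T$ and $\E\Var(Z\mid\text{seeds})=O(1)$.

\subsection{The sampled terms}

\begin{Lemma}\label{lem:pairs}
The terms $T_1$ and $T_2$ have good estimators that take $O(s/L)$ steps.
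\end{Lemma}
\begin{proof}
Consider a sum $\sum_{p,q\in S}c_{pq}a_pX_{pq}a_q$. For independent $p,q\sim\pi$, the value $c_{pq}X_{pq}/(a_pa_q)$ is an unbiased estimate of it, with second moment $\sum_{p,q\in S}c_{pq}^2X_{pq}^2$.

For $T_1$ we have $|c_{pq}|\le2$, and $c_{pq}=0$ unless $h_p\ne0$. The second moment is at most $4s/L$, and a sample takes $O(1)$ steps. We average $\lceil s/L\rceil$ samples.

For $T_2$ we have $c_{pq}\in\{0,1\}$, and $c_{pq}=1$ only if $p\in N(j_k)$ and $q\notin N^+(j_k)$ for some $k$. The second moment is at most
\[
\sum_{k=1}^L\ \sum_{q\in S\setminus N^+(j_k)}\ \sum_{p\in N(j_k)}X_{pq}^2\le L\cdot s\cdot L^{-3}=s/L^2.
\]
A sample takes $O(L)$ steps. We average $\lceil s/L^2\rceil$ samples.
\end{proof}

The next lemma uses the randomness of the seeds. A coordinate that remains uncovered is likely to have little of the mass of $\bfa$ in its neighborhood.

\begin{Lemma}\label{lem:uncovered}
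The term $T_3$ has a good estimator that takes $O(s/L)$ steps.
\end{Lemma}
\begin{proof}
We first estimate a single coordinate $y_p=(\bfX\bfb)_p$ by a sum $Y'+Y''$ of two independent variables.
\begin{itemize}
\item Draw $q\sim\pi$. Let $Y'=X_{pq}b_q/\pi_q$ if $q\notin N(p)$, and $Y'=0$ otherwise.
\item Draw $q$ with probability $X_{pq}^2$, drawing nothing with the remaining probability. Let $Y''=b_q/X_{pq}$ if some $q\in N(p)$ was drawn, and $Y''=0$ otherwise.
\end{itemize}
Then $\E(Y'+Y'')=y_p$, and
\[
\E Y'^2\le\sum_{q\in S\setminus N(p)}X_{pq}^2\le\frac1L,\qquad
\E Y''^2=\sum_{q\in N(p)}b_q^2\le\pi(N(p)).
\]
Let $\hat y_p$ be the average of $\lceil s/L\rceil$ independent copies of $Y'+Y''$.

Now draw one index $p\sim\pi$ and output $Z=v_p\hat y_p/\pi_p$. This takes $O(L+s/L)=O(s/L)$ steps, and its mean given the seeds is $T_3$. Since $v_p^2=\pi_p$ whenever $v_p\ne0$,
\[
\E[Z^2\mid\text{seeds}]=\sum_{p:v_p\ne0}\E\hat y_p^2
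\le\|\bfX\bfb\|_2^2+\frac Ls\sum_{p:v_p\ne0}\Big(\frac1L+\pi(N(p))\Big).
\]
If $v_p\ne0$, then $p\in S$ and no seed lies in $N(p)$. The latter event has probability $(1-\pi(N(p)))^L$. As $x(1-x)^L\le1/L$ on $[0,1]$, averaging over the seeds gives $\E Z^2\le1+\frac Ls\cdot s\cdot\frac2L=3$.
\end{proof}

\subsection{The block term}

For each $j\in[d]$, draw a list $p_1,\dots,p_B$ uniformly from $N(j)$ and a list $q_1,\dots,q_B$ uniformly from $N^+(j)$, with all draws independent. \emph{These lists are shared by all rows.} For a row whose $k$-th seed is $j$, let
\begin{equation}\label{eq:block}
Z_k=\frac{|N(j)||N^+(j)|}{B^2}\sum_{\alpha,\beta=1}^B(\bfu_k)_{p_\alpha}\,X_{p_\alpha q_\beta}\,b_{q_\beta}.
\end{equation}
If either set is empty, let $Z_k=0$.

\begin{Lemma}\label{lem:block}
The sum $\sum_kZ_k$ is a good estimator of $T_4$. It can be computed for $n'$ rows in $O(n's^{0.95}+d^{2.55})$ steps.
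\end{Lemma}
\begin{proof}
Fix the seeds and an index $k$, and write $N=N(j_k)$, $N^+=N^+(j_k)$ and $\bfu=\bfu_k$. Then $Z_k$ is the average of $f(p,q)=|N||N^+|u_pX_{pq}b_q$ over all pairs from the two lists. Its mean is $\bfu^\top\bfX\bfb_k$. Two terms that share neither list position are independent, so
\[
\Var Z_k\le\frac{\E f^2}{B^2}+\frac{\E\big[(\E[f\mid p])^2\big]}B+\frac{\E\big[(\E[f\mid q])^2\big]}B.
\]
Using \eqref{eq:sizes}, the bounds $u_p^2,b_q^2\le L/s$, and $\|\bfX\|\le1$, we get
\begin{align*}
\E f^2&=|N||N^+|\sum_{p\in N,\,q\in N^+}u_p^2X_{pq}^2b_q^2\le L^6s\,\|\bfu\|_2^2,\\
\E\big[(\E[f\mid p])^2\big]&=|N|\sum_{p\in N}u_p^2(\bfX\bfb_k)_p^2\le L^2,\\
\E\big[(\E[f\mid q])^2\big]&=|N^+|\sum_{q\in N^+}(\bfX\bfu)_q^2b_q^2\le L^5\|\bfu\|_2^2.
\end{align*}
The indices $k$ with $\bfu_k\ne0$ have distinct seeds, so the corresponding $Z_k$ are independent. Also $\sum_k\|\bfu_k\|_2^2\le1$. The variance of the sum is therefore at most $L^6s/B^2+(L^3+L^5)/B=O(1)$.

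For the running time, each pair of a row and a seed gives two vectors of length $B$, namely $((\bfu_k)_{p_\alpha})_\alpha$ and $(b_{q_\beta})_\beta$. Forming them takes $O(L^2B)=O(s^{0.75})$ steps per row. Suppose that $n_j$ of these pairs have seed $j$. All of them use the same $B\times B$ matrix $(X_{p_\alpha q_\beta})_{\alpha,\beta}$. We stack their first vectors and multiply by this matrix, using $\lceil n_j/B\rceil$ square products that cost $O(B^{2.38})$ each \cite{CW90}. One inner product per pair then gives \eqref{eq:block}. Since $\sum_jn_j=n'L$, $B=O(s^{0.65})$ and $s\le2d$, the total is
\[
O(n'LB^{1.38}+dB^{2.38})=O(n's^{0.947}+d^{2.55}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forms}]
Run the four estimators independently given the seeds, and add them. By \eqref{eq:split}, the conditional mean is $\bfa^\top\bfX\bfa$ for every choice of seeds. Hence the sum is unbiased and has variance $O(1)$. Over the $O(\log d)$ values of $s$, one run on all rows takes $O(\sum_is_i^{0.95}+d^3)$ steps, including the tables.

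We make $O(\eta^{-2}\log(n/\delta))$ runs, with fresh seeds and lists in each, and take a median of means for every row. Each row fails with probability at most $\delta/n$, so dependence between rows does not matter. Finally we undo the normalization. No randomness is kept between queries, so they may be adaptive.
\end{proof}

\begin{Remark}
Only square matrix multiplication is used, and any subcubic algorithm is enough. With Strassen's algorithm \cite{Str69} and $L=\lceil s^{1/80}\rceil$, the same proof gives the exponent $79/80$ in place of $0.95$. Our other results then hold with larger polynomials.
\end{Remark}

\section{Fast algorithms for John ellipsoids}

In this section, $\eps\le1/60$ and
\[
\ell=\lceil\log_2(2n)\rceil,\qquad\gamma=\frac{\eps^3}{32\ell}.
\]

\subsection{Tools}

We use three standard results.

\begin{Theorem}[\cite{SS11,DMMW12,CW13}]\label{thm:lev}
In time $O(\nnz(\bfA)\log n)+\poly(d\log n)$ one can compute, with high probability, numbers $\tau_i'\in[\tau_i,2\tau_i]$, where $\tau_i$ are the leverage scores of $\bfA$.
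\end{Theorem}

\begin{Theorem}[\cite{JL84}]\label{thm:jl}
Given $\bfX\succeq0$, $\beta\in(0,1)$ and $U\subseteq[n]$, one can estimate $\bfa_i^\top\bfX\bfa_i$ for all $i\in U$ up to factors $1\pm\beta$, with high probability, in time $O(\beta^{-2}\log n\sum_{i\in U}s_i)+\poly(d\beta^{-1}\log n)$.
\end{Theorem}

\begin{Theorem}[Matrix Chernoff bound, \cite{Tro12}]\label{thm:sample}
Let $\bfQ_0\succeq0$, $\bfw\ge0$, $\|\bfw\|_1\le2d$ and $\beta\in(0,1)$. Suppose that $\bfQ=\bfQ_0+\bfQ(\bfw)$ is positive definite and that $\sigma_i(\bfQ)\le K$ for all $i$, where $K\ge1$. Draw $M=O(Kd\beta^{-2}\log n)$ rows independently with probabilities proportional to $\bfw$, and give each draw weight $\|\bfw\|_1/M$. With high probability, the resulting weights $\tilde\bfw$ satisfy $\bfQ_0+\bfQ(\tilde\bfw)=(1\pm\beta)\bfQ$.
\end{Theorem}

We call $\tilde\bfw$ a \emph{$\beta$-sample} of $\bfw$. It has the same total weight as $\bfw$. We can always take $K=8/\eps$ and $\beta\ge\eps$, so a sample and its matrix $\bfQ(\tilde\bfw)$ cost $O(n)+\poly(d\eps^{-1}\log n)$ time.

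The next lemma is the averaging argument of \cite{CCLY19}, with a fixed matrix added.

\begin{Lemma}\label{lem:average}
Let $\bfQ_0\succeq0$ and $w_i^{(0)}=d/n$. Suppose that $w_i^{(t+1)}\ge w_i^{(t)}\sigma_i(\bfQ_0+\bfQ(\bfw^{(t)}))$ for all $i$ and all $t<T$, and that $\|\bfw^{(T)}\|_1\le2d$. Then $\bar\bfw=\frac1T\sum_{t<T}\bfw^{(t)}$ satisfies $\sigma_i(\bfQ_0+\bfQ(\bar\bfw))\le(2n)^{1/T}$ for all $i$.
\end{Lemma}
\begin{proof}
The function $1/\sigma_i(\bfQ)=\min\{\bfx^\top\bfQ\bfx:\bfa_i^\top\bfx=1\}$ is concave in $\bfQ$. So the score at the average is at most the harmonic mean of the $T$ scores, and hence at most their geometric mean. Their product is at most $w_i^{(T)}/w_i^{(0)}\le2n$.
\end{proof}

\begin{Lemma}[Coarse weights]\label{lem:coarse}
In time $O(\nnz(\bfA)\log^2n)+\poly(d\eps^{-1}\log n)$ we can compute, with high probability, weights $\bfw^c$ and their matrix $\bfQ_c=\bfQ(\bfw^c)$ such that $\|\bfw^c\|_1=d$ and $\sigma_i(\bfQ_c)\le8$ for all $i$.
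\end{Lemma}
\begin{proof}
Apply Lemma \ref{lem:average} with $\bfQ_0=0$ and $T=\ell$, taking $\bfw^{(t+1)}$ to be the estimates of Theorem \ref{thm:lev} for the matrix reweighted by $\bfw^{(t)}$. The average has total weight at most $2d$ and scores at most $2$. A $\frac12$-sample of it has scores at most $4$. Rescale the sample to total weight $d$.
\end{proof}

\subsection{Choosing the diagonal matrix}

We need a substitute for the unknown vector $\mu$ of Definition \ref{def:cond}. As in Clarkson's algorithm \cite{Cla95}, we fit it to a random set of constraints. One \emph{trial} consists of the following steps.
\begin{enumerate}
\item Draw $M=O(\eps^{-3}d\log n)$ rows independently, with probabilities proportional to $s_i$.
\item Find weights $\bfv\ge0$ on these rows, with $\|\bfv\|_1=d$, such that the numbers $m_j=\sum_iv_ia_{ij}^2$ satisfy $\sum_ja_{ij}^2/m_j\le2$ for every drawn row $i$.
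\item Find the largest power of two $\lambda\in[1/d,1]$, if there is one, such that $\bfL=\lambda\diag(\bfm)$ satisfies
\begin{equation}\label{eq:effdim}
\tr\big(\bfL(\eps\bfQ_c+\bfL)^{-1}\big)\le4\gamma d.
\end{equation}
\end{enumerate}
We run $O(\log n)$ trials and keep one with the largest $\lambda$. Row $i$ is \emph{regular} if $\sum_ja_{ij}^2/m_j\le2$, and \emph{irregular} otherwise. If no trial finds a value $\lambda$, then we declare all rows irregular.

\begin{Lemma}\label{lem:ridge}
This procedure takes time $O(\nnz(\bfA))+\poly(d\eps^{-1}\log n)$. With high probability, the following hold.
\begin{itemize}
\item[(a)] If some $\lambda$ is found, then the irregular rows have at most $\eps^3\nnz(\bfA)$ nonzero entries in total.
\item[(b)] Suppose that $\bfA$ is $(\kappa,\gamma,e)$-conditioned, and let $\lambda_0=\eps\gamma^3/(8\kappa^2)$. If $\nnz(\bfA)\ge2Mde$ and $\lambda_0\ge2/d$, then some $\lambda\ge\lambda_0/2$ is found.
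\end{itemize}
\end{Lemma}
\begin{proof}
We implement step 2 by a Frank--Wolfe iteration. Let $J$ be the set of columns that the drawn rows touch. For each $j\in J$, place weight $d/|J|$ on a drawn row that maximizes $a_{ij}^2$. While some drawn row $i$ has $\sum_ja_{ij}^2/m_j>2$, replace $\bfv$ by $(1-\frac1{4d})\bfv+\frac14\bfe_i$. This multiplies $\prod_{j\in J}m_j$ by at least
\[
\Big(1-\frac1{4d}\Big)^d\Big(1+\frac14\sum_j\frac{a_{ij}^2}{m_j}\Big)\ge\frac34\cdot\frac32=\frac98.
\]
No $m_j$ can exceed $d$ times its initial value, so there are $O(d\log d)$ updates. This gives the running time.

For (a), the set of irregular rows is cut out by a halfspace from the $n$ points $(a_{ij}^2)_j\in\R^d$. (If $m_j=0$, replace $1/m_j$ by a large enough number.) There are at most $(n+1)^{d+1}$ such sets. One that holds more than an $\eps^3$ fraction of the nonzero entries avoids the drawn rows with probability at most $\exp(-\eps^3M)$. All drawn rows are regular, so a union bound proves (a).

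For (b), the exceptional rows of Definition \ref{def:cond} have at most $de$ nonzero entries, so each trial avoids them with probability at least $1/2$. Consider a trial that does. Then
\[
\sum_j\frac{m_j}{\mu_j}=\sum_iv_i\sum_j\frac{a_{ij}^2}{\mu_j}\le d,
\]
so $m_j\le\mu_j/\gamma$ for all but at most $\gamma d$ coordinates. Similarly, $\tr(\bfQ_*\bfQ_c^{-1})=\sum_iw_i^*\sigma_i(\bfQ_c)\le8d$. Hence $\bfx^\top\bfQ_*\bfx\le(8/\gamma)\bfx^\top\bfQ_c\bfx$ on a subspace of codimension at most $\gamma d$. Together with Definition \ref{def:cond}, this gives a subspace of codimension at most $3\gamma d$ on which
\[
\bfx^\top\diag(\bfm)\bfx\le\frac{8\kappa^2}{\gamma^2}\,\bfx^\top\bfQ_c\bfx.
\]
If $\lambda\le\lambda_0$, then all but at most $3\gamma d$ of the eigenvalues $\nu_k$ of $(\eps\bfQ_c)^{-1}\bfL$ are therefore at most $\gamma$. The left side of \eqref{eq:effdim} equals $\sum_k\nu_k/(1+\nu_k)$, which is then at most $4\gamma d$. Finally, $[\lambda_0/2,\lambda_0]\subseteq[1/d,1]$ contains a power of two.
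\end{proof}

\subsection{The base weights}

Algorithm \ref{alg:base} spends $O(\eps d)$ weight to prepare the regular rows for Theorem \ref{thm:forms}.

\begin{algorithm}
\caption{Base weights}\label{alg:base}
\begin{algorithmic}[1]
\Function{BaseWeights}{$\bfA$, $\bfw^c$, $\bfL$}
\State Let $\bfw^b=\eps\bfw^c$, and let $U$ be the set of regular rows.
\For{$k=1$ to $\ell$, stopping if $U$ is empty}
\State Let $\bfu$ be uniform weights on $U$ with total weight $\eps d/\ell$.
\State Add a $\frac12$-sample of $\bfu$ to $\bfw^b$, and let $\bfQ_k=\bfQ(\bfw^b)$.
\State Let $\bfG_k=\bfQ_k^{-1}-(\bfQ_k+\bfL)^{-1}$ and $\bfR_k=\bfQ_k(\bfQ_k+\bfL)^{-1}$.
\State For $i\in U$, compute $g_i'\in[g_i,2g_i]$, where $g_i=\bfa_i^\top\bfG_k\bfa_i$ (Theorem \ref{thm:jl}).
\State Let $U_k=\{i\in U:g_i'\le\eps^2\}$, and remove $U_k$ from $U$.
\EndFor
\State \Return $\bfw^b$, $\bfQ_b=\bfQ(\bfw^b)$, and the pairs $(U_k,\bfR_k)$
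\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:base}
Algorithm \ref{alg:base} takes time $O(\nnz(\bfA)\log^2n)+\poly(d\eps^{-1}\log n)$, and its output satisfies $\|\bfw^b\|_1\le2\eps d$ and $\bfQ_b\succeq\eps\bfQ_c$. With high probability, the sets $U_k$ partition the regular rows, and for every $\bfQ\succeq\bfQ_b$, every $k$ and every $i\in U_k$,
\begin{align}
\Big|\sqrt{\sigma_i(\bfQ)}-\sqrt{\bfa_i^\top\bfR_k^\top\bfQ^{-1}\bfR_k\bfa_i}\Big|&\le\eps,\label{eq:close}\\
\bfL^{1/2}\bfR_k^\top\bfQ^{-1}\bfR_k\bfL^{1/2}&\preceq\bfI.\label{eq:bounded}
\end{align}
\end{Lemma}
\begin{proof}
The first sentence follows directly from the algorithm. Throughout, $\bfQ(\bfw^b)\succeq\eps\bfQ_c$, so all scores are at most $8/\eps$. Theorem \ref{thm:sample}, with the matrix from before round $k$ as $\bfQ_0$, gives $\bfQ_k\succeq\frac12\bfQ(\bfu)$. We also have $\bfG_k\succeq0$ and
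\[
\bfQ_k\bfG_k=\bfI-\bfR_k=\bfL(\bfQ_k+\bfL)^{-1}.
\]
By \eqref{eq:effdim} and $\bfQ_k\succeq\eps\bfQ_c$, it follows that
\[
\sum_{i\in U}u_ig_i=\tr(\bfQ(\bfu)\bfG_k)\le2\tr(\bfQ_k\bfG_k)\le8\gamma d.
\]
The average of $g_i$ over $U$ is thus at most $8\gamma\ell/\eps=\eps^2/4$. At least half of the rows in $U$ have $g_i\le\eps^2/2$, and these are removed. Since $n2^{-\ell}<1$, no row remains at the end.

Now let $\bfQ\succeq\bfQ_b$, so that $\bfQ^{-1}\preceq\bfQ_k^{-1}$. From $0\preceq\bfQ_k^{1/2}\bfG_k\bfQ_k^{1/2}\preceq\bfI$ we get
\[
(\bfI-\bfR_k)^\top\bfQ^{-1}(\bfI-\bfR_k)\preceq\bfG_k\bfQ_k\bfG_k\preceq\bfG_k.
\]
For $i\in U_k$, this gives $\|\bfQ^{-1/2}(\bfa_i-\bfR_k\bfa_i)\|_2^2\le g_i\le\eps^2$. The triangle inequality proves \eqref{eq:close}. Finally,
\[
\bfR_k^\top\bfQ^{-1}\bfR_k\preceq(\bfQ_k+\bfL)^{-1}\bfQ_k(\bfQ_k+\bfL)^{-1}\preceq(\bfQ_k+\bfL)^{-1},
\]
and $\bfL^{1/2}(\bfQ_k+\bfL)^{-1}\bfL^{1/2}\preceq\bfI$. This proves \eqref{eq:bounded}.
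\end{proof}

\subsection{Full algorithm}

For a regular row $i$, let $\bfa_i'$ have entries $a_{ij}/\sqrt{\lambda m_j}$. It has the same support as $\bfa_i$, and
\begin{equation}\label{eq:scaled}
\bfL^{1/2}\bfa_i'=\bfa_i,\qquad\|\bfa_i'\|_2^2\le2/\lambda.
\end{equation}
Algorithm \ref{alg:main} stores these rows in the data structure of Theorem \ref{thm:forms}.

\begin{algorithm}
\caption{John ellipsoids via sublinear time score estimates}\label{alg:main}
\begin{algorithmic}[1]
\Function{JohnEllipsoid}{$\bfA$, $\eps$}
\State Compute $\bfw^c$ (Lemma \ref{lem:coarse}), then $\bfL$ and the regular rows (Lemma \ref{lem:ridge}).
\State Run \textsc{BaseWeights}. For each $k$, preprocess $\{\bfa_i':i\in U_k\}$ (Theorem \ref{thm:forms}).
\State Let $T=\lceil\ell/\eps\rceil$ and $w_i^{(0)}=d/n$ for $i\in[n]$.
\For{$t=0$ to $T-1$}
\State Let $\tilde\bfw$ be an $\eps$-sample of $\bfw^{(t)}$, and let $\tilde\bfQ=\bfQ_b+\bfQ(\tilde\bfw)$.
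\State For each $k$, query $\bfX=\bfL^{1/2}\bfR_k^\top\tilde\bfQ^{-1}\bfR_k\bfL^{1/2}$ with $\eta=\eps\lambda/2$ to get $z_i$ for $i\in U_k$.\label{line:query}
\State For irregular rows $i$, compute $z_i=(1\pm\eps)\sigma_i(\tilde\bfQ)$ (Theorem \ref{thm:jl}).\label{line:jl}
\State Let $w_i^{(t+1)}=w_i^{(t)}(z_i+3\eps)/(1-3\eps)$ for $i\in[n]$.
\EndFor
\State Let $\bfw$ be an $\eps$-sample of $\bfw^b+\frac1T\sum_{t<T}\bfw^{(t)}$, rescaled to total weight $d$.
\State \Return $\bfw$ and $\bfQ(\bfw)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that Algorithm \ref{alg:main} returns $(1+22\eps)$-approximate John weights, and we bound its running time for $(\kappa,\gamma,e)$-conditioned inputs. The theorem follows by running it with $\eps/60$ in place of $\eps$ and taking $c$ small enough. We condition on the success of all $\poly(\eps^{-1}\log n)$ randomized steps.

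\emph{Correctness.} We prove by induction that $\|\bfw^{(t)}\|_1\le(1+16\eps)d\le2d$. Fix $t$, and write $\sigma_i=\sigma_i(\bfQ_b+\bfQ(\bfw^{(t)}))$ and $\tilde\sigma_i=\sigma_i(\tilde\bfQ)$. We have $\sigma_i\le8/\eps$, so Theorem \ref{thm:sample} gives
\[
\sigma_i/(1+\eps)\le\tilde\sigma_i\le\sigma_i/(1-\eps).
\]
Since $\tilde\bfQ\succeq\bfQ_b$, the queries in Line \ref{line:query} have norm at most $1$ by \eqref{eq:bounded}. For $i\in U_k$, \eqref{eq:scaled} shows that $z_i$ is within $\eps$ of $\bfa_i^\top\bfR_k^\top\tilde\bfQ^{-1}\bfR_k\bfa_i$. By \eqref{eq:close},
\[
|z_i-\tilde\sigma_i|\le\eps+2\eps\sqrt{\tilde\sigma_i}+\eps^2\le\eps\tilde\sigma_i+3\eps.
\]
The last bound also holds for irregular rows. Hence $|z_i-\sigma_i|\le3\eps(1+\sigma_i)$ for every $i$, which gives
\[
\sigma_i\le\frac{z_i+3\eps}{1-3\eps}\le(1+7\eps)\sigma_i+7\eps.
\]
As $\sum_iw_i^{(t)}\sigma_i\le d$, we get $\|\bfw^{(t+1)}\|_1\le(1+7\eps)d+7\eps(1+16\eps)d\le(1+16\eps)d$. This completes the induction.

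Lemma \ref{lem:average} now applies with $\bfQ_0=\bfQ_b$. The weights $\bfw^b+\frac1T\sum_{t<T}\bfw^{(t)}$ have total at most $(1+18\eps)d$ and scores at most $(2n)^{1/T}\le2^\eps\le1+\eps$. After sampling and rescaling, the scores are at most $(1+\eps)(1+18\eps)/(1-\eps)\le1+22\eps$.

\emph{Running time.} Any chosen $\lambda$ is at least $1/d$, so the algorithm always takes time at most $\nnz(\bfA)\poly(d\eps^{-1}\log n)$. This settles two cases. If $\nnz(\bfA)<2Mde$, with $M$ as in Lemma \ref{lem:ridge}, then the time is $e\poly(d\eps^{-1}\log n)$. If $\lambda_0<2/d$, then $d\le\poly(\kappa\eps^{-1}\log n)$, and the time is $n\poly(\kappa\eps^{-1}\log n)$.

Otherwise, Lemma \ref{lem:ridge}(b) gives $\lambda\ge\lambda_0/2$. We list the costs up to additive terms $\poly(d\eps^{-1}\log n)$. The steps before the loop take $O(\nnz(\bfA)\log^2n)$ time. Sampling and updating the weights take $O(nT)$ time. By Lemma \ref{lem:ridge}(a), Line \ref{line:jl} takes total time
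\[
O(T\cdot\eps^{-2}\log n\cdot\eps^3\nnz(\bfA))=O(\nnz(\bfA)\log^2n).
\]
The sets $U_k$ are disjoint, so Line \ref{line:query} takes total time $F\sum_is_i^{0.95}$, where $F=O(T\eta^{-2}\log^2n)\le\poly(\kappa\eps^{-1}\log n)$. Its further cost $F\ell d^3$ belongs to the additive term because $\lambda\ge1/d$. By \eqref{eq:young}, $F\sum_is_i^{0.95}\le\nnz(\bfA)+nF^{20}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:leverage}]
Scale the columns, which does not change the leverage scores. Compute $\tau_i'$ by Theorem \ref{thm:lev}. Theorem \ref{thm:sample}, applied to the rows $\bfa_i/\sqrt{\tau_i'}$ with weights $\tau_i'$, gives $\tilde\bfQ=(1\pm\eps)\bfA^\top\bfA$. This matrix has condition number $O(\chi^2)$, so $\|\tilde\bfQ^{-1}\|\|\bfa_i\|_2^2=O(\chi^2)\sigma_i(\tilde\bfQ)$. Apply Theorem \ref{thm:forms} to $\tilde\bfQ^{-1}/\|\tilde\bfQ^{-1}\|$ with $\eta=\Theta(\eps/\chi^2)$, use \eqref{eq:young}, and rescale $\eps$ by a constant.
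\end{proof}

\section{Bounds on the condition number}

All of our examples follow from one criterion.

\begin{Lemma}\label{lem:trace}
Suppose that $\mu$ satisfies item 1 of Definition \ref{def:cond} and that $\tr(\diag(\mu)\bfQ_*^{-1})\le\chi^2d$, where $\chi\ge1$. Then $\bfA$ is $(\chi/\sqrt\gamma,\gamma,e)$-conditioned for every $\gamma\in(0,1)$. The trace bound holds whenever $\diag(\mu)\preceq\chi^2\bfQ(\bfv)$ for some $\bfv\ge0$ with $\|\bfv\|_1\le d$.
\end{Lemma}
\begin{proof}
At most $\gamma d$ eigenvalues of $\bfQ_*^{-1/2}\diag(\mu)\bfQ_*^{-1/2}$ exceed $\chi^2/\gamma$, which gives item 2. For the last claim, $\tr(\bfQ(\bfv)\bfQ_*^{-1})=\sum_iv_i\sigma_i(\bfQ_*)\le d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
In both cases the rows have norm at most $1$, so we take $\mu_j=1$ and $e=0$. In case (a), the John ellipsoid lies in the cube, so $(\bfQ_*^{-1})_{jj}\le\chi^2$ for every $j$. In case (b), $\|\bfA\|^2\ge n/d$, so $\bfI\preceq\chi^2\frac dn\bfA^\top\bfA$. Now apply Lemma \ref{lem:trace} and Theorem \ref{thm:main}.
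\end{proof}

In the smoothed model the rows may have very different scales, so we avoid concentration of the Gram matrix and use the small-ball method of \cite{KM15}. We need the Vapnik--Chervonenkis inequality. Its symmetrization proof uses only independence, and not identical distributions.

\begin{Theorem}[\cite{VC71}; see {\cite[Theorem 12.5]{DGL96}}]\label{thm:vc}
Let $Y_1,\dots,Y_h$ be independent random points of $\R^D$, and let $\theta>0$. With probability at least $1-8(h+1)^{D+1}\exp(-h\theta^2/32)$, every halfspace $H$ satisfies
\[
\Big|\frac1h\sum_{k=1}^h\big(\mathbf 1[Y_k\in H]-\Pr[Y_k\in H]\big)\Big|\le\theta.
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:smoothed}]
We construct $\mu$ from $\bar\bfA$ by removing $h=\poly(d\rho^{-1}\log n)$ layers of rows. Let $I_1=[n]$. Given $I_k$, let $J_k$ be the set of columns touched by the rows of $\bar\bfA$ in $I_k$. Among weights on $I_k$ of total at most $d$, choose $\bfv^{(k)}$ to maximize
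\[
\sum_{j\in J_k}\log m_j^{(k)},\qquad\text{where }m_j^{(k)}=\sum_iv_i^{(k)}\bar a_{ij}^2.
\]
If $J_k$ is empty, take $\bfv^{(k)}=0$. The derivative in the direction $d\bfe_i-\bfv^{(k)}$ is nonpositive, so $\sum_j\bar a_{ij}^2/m_j^{(k)}\le1$ for all $i\in I_k$. By Carath\'eodory's theorem, we may assume that $\bfv^{(k)}$ has at most $d+1$ nonzero entries. Remove those rows to get $I_{k+1}$.

Let $m_j$ be the harmonic mean of $m_j^{(1)},\dots,m_j^{(h)}$, taken to be $0$ if one of them is $0$, and let $\mu=4\bfm$. Since $a_{ij}^2\le4\bar a_{ij}^2$, every row in $I_{h+1}$ satisfies $\sum_ja_{ij}^2/\mu_j\le1$. This is item 1 of Definition \ref{def:cond}, with $e=h(d+1)$.

Fix $\bfx$ with $q=\sum_jm_jx_j^2>0$, and let $q_k=\sum_jm_j^{(k)}x_j^2$. By Cauchy--Schwarz, $q^2/q_k\le\sum_jm_j^2x_j^2/m_j^{(k)}$. The right side averages to $q$ over $k$, so $q/q_k$ has average at most $1$. Hence $q_k\ge q/2$ for at least half of the layers.

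Next we show that each layer has a fair chance of being large in the direction $\bfx$. Write $\bfa_i^\top\bfx=\E[\bfa_i^\top\bfx]+\sum_j\zeta_j$, where $\zeta_j=\bar a_{ij}x_j(\xi_{ij}-\E\xi_{ij})$, and let $V$ be its variance. Then $V\ge\rho^2\sum_j\bar a_{ij}^2x_j^2$, and so $\zeta_j^2\le16V/\rho^2$. It follows that
\[
\E\Big(\sum_j\zeta_j\Big)^4\le3V^2+\sum_j\E\zeta_j^4\le19V^2/\rho^2.
\]
Using $(y+z)^4\le8(y^4+z^4)$, we get $\E(\bfa_i^\top\bfx)^4\le152\rho^{-2}\big(\E(\bfa_i^\top\bfx)^2\big)^2$. Now let $W_k=\bfx^\top\bfQ(\bfv^{(k)})\bfx$. We have $\E W_k\ge\rho^2q_k$, and the triangle inequality in $L_2$ gives $\E W_k^2\le152\rho^{-2}(\E W_k)^2$. By the Paley--Zygmund inequality, $W_k\ge\rho^2q_k/2$ with probability at least $p=\rho^2/608$. Therefore
\[
\frac1h\sum_{k=1}^h\Pr[W_k\ge\rho^2q/4]\ge p/2.
\]

The matrices $\bfQ(\bfv^{(k)})$ are independent, since they use disjoint rows. For each $\bfx$, the event $W_k\ge\rho^2q/4$ says that $\bfQ(\bfv^{(k)})$ lies in a halfspace of $\R^{d\times d}$ that does not depend on $k$. Apply Theorem \ref{thm:vc} with $\theta=p/4$ and a large enough $h=\poly(d\rho^{-1}\log n)$. With probability at least $1-1/n$, simultaneously for all $\bfx$, at least a $p/4$ fraction of the layers have $W_k\ge\rho^2q/4$. The weights $\bfv=\frac1h\sum_k\bfv^{(k)}$ then satisfy
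\[
\|\bfv\|_1\le d,\qquad\bfQ(\bfv)\succeq\frac{p\rho^2}{16}\diag(\bfm)=\frac{p\rho^2}{64}\diag(\mu).
\]
If $\bfA$ has rank $d$, then Lemma \ref{lem:trace} shows that it is $(O(\rho^{-2}\gamma^{-1/2}),\gamma,h(d+1))$-conditioned for every $\gamma\in(0,1)$. The result follows from Theorem \ref{thm:main}.
\end{proof}

\section{Future directions}

We obtained input sparsity time algorithms for John ellipsoids of well-conditioned and smoothed inputs, by making each iteration sublinear in the input size. We have not answered the question of \cite{WY24} for all inputs. The remaining ones have many directions in which the entries of the rows cancel almost exactly, and sampling entries does not preserve such cancellation.

\begin{Question}
Can the dependence on $\kappa$ in Theorem \ref{thm:main} be made logarithmic, or removed?
\end{Question}

The degree of the polynomial that multiplies $n$ is governed by the exponent in Theorem \ref{thm:forms}. Our algorithm is not practical with the present value.

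\begin{Question}
Can the exponent $0.95$ be lowered to $1/2$? Is any exponent below $1$ possible without subcubic matrix multiplication?
\end{Question}

Finally, Lemma \ref{lem:base} tolerates long axes because we are free to add weight. The leverage scores of a fixed matrix offer no such freedom, which is why Corollary \ref{cor:leverage} uses the ordinary condition number.

\begin{Question}
Can the leverage scores of every tall sparse matrix be approximated up to factors $1\pm\eps$ in time $\tilde O(\nnz(\bfA))+\tilde O(n)\poly(\eps^{-1})$?
\end{Question}

\end{document}
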